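# MINIMAX RELATIVE ERROR REGRESSION FOR DEFORMED BERNOULLI SHIFTS WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relative error forecasting of a stationary series which, like the Bernoulli shift, has a marginal density and moves along one of two increasing contractions of $[0,1]$ onto its two halves. The contractions are unknown, with slopes bounded away from 0 and 1 and with $m\ge2$ bounded derivatives. The series is observed exactly up to time $n$, except that $k$ values are replaced by adversarial outliers. For $(\ln n)^A\le k\le n^{1-\gamma}$, with $A$ explicit and $\gamma\in(0,1)$ fixed, we prove that the minimax rate for the relative error regression function is $(k/(n\ln k))^{m-1}$, both uniformly and at interior points. The marginal density and the slopes, from which this function is computed, have the slower minimax rate $(k/n)^{m-1}$. One estimator attains both rates without knowing $k$.

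*2020 Mathematics Subject Classification.* Primary 62G08; Secondary 62G35, 62M10, 37E05.

*Key words and phrases.* Almost complete convergence, Bernoulli shift, minimax rate, outliers, relative error regression, rigidity.

## 1. Introduction

For a positive response $Y$ and a covariate $X$, the predictor with the least mean squared relative error is

$$r(x)=\frac{E(Y^{-1}\mid X=x)}{E(Y^{-2}\mid X=x)},\tag{1.1}$$

see [11]. Its kernel estimator was introduced in [7]. Recently, [3] studied this estimator under the η-weak dependence of [5] and proposed it as a protection against outliers. The proposal is tested there on the non-mixing process of [1],

$$Z_i=\tfrac12(Z_{i-1}+\epsilon_i),\qquad P(\epsilon_i=0)=P(\epsilon_i=1)=\tfrac12 .\tag{1.2}$$

In that experiment $k$ values of the series are inflated, and $Y_i=Z_{i+1}$ is forecast from $X_i=Z_i$.

This raises the following question. *If the series is only known to be a smooth deformation of (1.2), how much must $k$ outliers damage the forecast?* The question is special to such series, because each of their values determines all the earlier ones. An outlier can therefore be contradicted by observations made several steps later.

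Kernel regression under weak dependence was developed in [2]. Read backwards, the series considered here are orbits of expanding maps. For such orbits, [12] and [6] obtained kernel density rates of the usual order $n^{-s/(2s+1)}$ for smoothness $s$, up to logarithms. Reconstruction of a map from an exact orbit is surveyed in [9]. None of these results allows outliers. The closest work we know that does is [14], where polynomial chaotic systems are recovered exactly from corrupted trajectories. That model is finite-dimensional. We know of no minimax result for a corrupted orbit of a nonparametric system.

We answer the question for two-branch deformations with $m\ge2$ bounded derivatives, observed exactly apart from the outliers, when $(\ln n)^A\le k\le n^{1-\gamma}$. With $k$ outliers one can hide all visits to a window of length about $k/n$, which suggests the interpolation error $(k/n)^{m-1}$. This is indeed the minimax rate for the marginal density and for the slopes of the branches. In the regression function, however, these two errors can be made to cancel, and its minimax rate is

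$$\left(\frac{k}{n\ln k}\right)^{m-1}.\tag{1.3}$$

Informally, relabelling the states in a window of length $h$ costs $nh$ outliers, but has almost no effect on the branch probabilities. Changing these probabilities displaces the trajectory at each visit, and the displacement stays visible for about $\ln k$ further steps. Hiding it costs $nh\ln k$ outliers. The upper bound shows that there is no cheaper strategy. The lower bound shows that this number suffices, although the observations are exact.

The upper bound is a quantitative rigidity statement. Its starting idea, magnifying a conjugacy by the dynamics, comes from the theorem of Shub and Sullivan [13] that absolutely continuously conjugate smooth expanding circle maps are smoothly conjugate. A quantitative rigidity theorem based on periodic orbits is given in [10]. Here the only information is that two finite paths agree outside an unknown set of times.

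Section 2 defines the model and the estimator. Section 3 proves the upper and lower bounds. Section 4 returns to the forecasting experiment, and the Appendix contains the auxiliary lemmas.

## 2. Definition and estimation

Fix an integer $m\ge2$ and numbers $\theta\in(1/2,1)$ and $L\ge1$, and put $\lambda=1-\theta$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(m,\theta,L)$. Lebesgue measure is written $|\cdot|$. For a function on an interval, let

$$\|g\|_m=\max\{\|g\|_\infty,\dots,\|g^{(m-1)}\|_\infty,\ \mathrm{Lip}(g^{(m-1)})\}.$$

A function on $[0,1]$ is extended to $\mathbb R$ when needed, at the cost of a constant factor in this norm.

Let $\Psi$ be the set of pairs $\psi=(\psi_0,\psi_1)$ such that $\psi_0$ maps $[0,1]$ onto $[0,1/2]$, $\psi_1$ maps $[0,1]$ onto $[1/2,1]$, and

$$\lambda\le\psi_j'\le\theta,\qquad\|\psi_j\|_m\le L,\qquad j=0,1.\tag{2.1}$$

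A *path* of $\psi$ is a sequence with $z_i\in\{\psi_0(z_{i-1}),\psi_1(z_{i-1})\}$ for all $i$. For a binary word $w=w_1\dots w_t$ of length $|w|=t\ge0$, put $\psi_w=\psi_{w_t}\circ\dots\circ\psi_{w_1}$ and $I_w=\psi_w([0,1])$. The intervals $I_w$ with $|w|=t$ cover $[0,1]$ and have disjoint interiors.

The *deformed Bernoulli shift* generated by $\psi$ is a stationary random path $(Z_i)$ with a marginal density $f$. Since $Z_{i-1}$ is almost surely a function of $Z_i$, this density is fixed by the operator

$$\mathcal Lv=\sum_{j=0,1}(v\circ\psi_j)\,\psi_j' .$$

By Lemma 5.1 there is exactly one such density. Hence $(Z_i)$ is a Markov chain, determined in law by $\psi$, which moves from $x$ to $\psi_j(x)$ with probability

$$p_j(x)=\frac{f(\psi_j(x))\,\psi_j'(x)}{f(x)}\ \ge c .\tag{2.2}$$

We write $P^t(x,\cdot)$ for its $t$-step transition kernel. The choice $\psi_j(x)=(x+j)/2$ gives (1.2).

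For $X=Z_i$ and $Y=Z_{i+1}$, formula (1.1) becomes

$$r=F(\psi_0,\psi_1,p_0),\qquad F(y_0,y_1,p)=\frac{y_0y_1\,(py_1+(1-p)y_0)}{py_1^2+(1-p)y_0^2}.\tag{2.3}$$

The function $F$ is smooth on $[0,1/2]\times[1/2,1]\times[c,1]$, and $\partial F/\partial p<0$ when $0<y_0<y_1$.

A *$k$-contamination* is a random vector $W=(W_0,\dots,W_n)$ with $W_i\ne Z_i$ for at most $k$ indices. The positions and values of the outliers may depend on the whole series. The contamination is *upward* if $W_i\ge Z_i$ for all $i$.

We use a minimum distance estimator, in the spirit of [4]. Choose $\widehat\psi\in\Psi$ and a path $(\widehat z_0,\dots,\widehat z_n)$ of $\widehat\psi$ so as to minimize

$$\#\{0\le i\le n:\ \widehat z_i\ne W_i\}.\tag{2.4}$$

Let $\widehat f$, $\widehat p_j$, $\widehat r$ and $\widehat I_w$ be the objects associated with $\widehat\psi$. The class $\Psi$ is compact in $C^1$, so a minimizer can be chosen measurably. The bounds below hold for every minimizer.

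## 3. Main results

### 3.1. Uniform almost complete convergence

Put

$$b=\frac{\ln\theta}{4\ln\lambda}\in\Big(0,\frac14\Big),\qquad A=\frac{4m}{b},\qquad\varepsilon=\frac kn,\qquad\kappa=\min\Big(k,\frac nk\Big).$$

We use the following assumptions.

- $(H_1)$ $(Z_i)$ is the deformed Bernoulli shift generated by some $\psi\in\Psi$.
- $(H_2)$ $W$ is a $k$-contamination of $(Z_0,\dots,Z_n)$.
- $(H_3)$ $(\ln n)^A\le k\le c_0n$, where $c_0=c_0(m,\theta,L)>0$ is small enough.
- $(H_3')$ $(\ln n)^A\le k\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$.

Under $(H_1)$ the pair $(Z_0,Z_1)$ lies on two curves, so the joint density hypothesis of [3] fails. No inverse moment condition is imposed, and in fact $E(Z_0^{-1})=\infty$. For large $n$, $(H_3')$ implies $(H_3)$ and $\ln\kappa\ge\gamma\ln k$.

**Theorem 3.1.** *Assume $(H_1)$ and $(H_2)$.*

*(i) Under $(H_3)$, for $n\ge n_0(m,\theta,L)$, with probability at least $1-n^{-2}$,*

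$$\|\widehat r-r\|_\infty+\|\widehat p_0-p_0\|_\infty\le C\left(\frac{k}{n\ln\kappa}\right)^{m-1},\tag{3.1}$$

$$\|\widehat f-f\|_\infty+\max_j\|\widehat\psi_j'-\psi_j'\|_\infty\le C\left(\frac kn\right)^{m-1}.\tag{3.2}$$

*(ii) In particular, if $k=k_n$ satisfies $(H_3')$, then*

$$\sup_{x\in[0,1]}|\widehat r(x)-r(x)|=O_{a.co}\left(\Big(\frac{k}{n\ln k}\Big)^{m-1}\right).$$

*Proof.* We work on the event of Lemma 5.3, and the rest of the argument is deterministic. By the choice of $c_0$ and $n_0$, we may assume that $\kappa$ exceeds any required constant. The true path competes in (2.4), so the set $S=\{i:\widehat z_i\ne Z_i\}$ has at most $2k$ elements. By (2.3),

$$\|\widehat r-r\|_\infty\le C\Big(\max_j\|\widehat\psi_j-\psi_j\|_\infty+\|\widehat p_0-p_0\|_\infty\Big).$$

Since $\varepsilon\le1/\kappa$, we have $\varepsilon^m\le C(\varepsilon/\ln\kappa)^{m-1}$. The theorem therefore follows from Lemmas 3.2 and 3.5 below. Lemmas 3.2–3.5 are all stated in the setting of this proof. □

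The first lemma shows that the conjugacy between the true and fitted systems is close to the identity everywhere, and much closer outside a small set.

**Lemma 3.2.** *(i) We have $\|\widehat\psi_j-\psi_j\|_\infty\le C\varepsilon^m$ and $\|\widehat\psi_j'-\psi_j'\|_\infty\le C\varepsilon^{m-1}$.*

*(ii) There is a continuous map $H:[0,1]\to[0,1]$, fixing 0 and 1, such that*

$$H\circ\psi_j=\widehat\psi_j\circ H\quad(j=0,1),\qquad\|H-\mathrm{id}\|_\infty\le C\varepsilon^m.\tag{3.3}$$

*(iii) There is a set $B$ with $|B|\le C\varepsilon$ outside which $|H-\mathrm{id}|\le C\varepsilon^m\kappa^{-b}$.*

*Proof.* (i) Let $J\subset[0,1]$ be an interval of length $C_1\varepsilon$, with $C_1$ a large constant. By Lemma 5.3, the interior of $\psi_j(J)$ contains at least $4k+m+1$ of the $Z_i$. At least $m$ of them have $i\ge1$ and $i-1,i\notin S$. For these indices both paths use branch $j$, so $\psi_j(Z_{i-1})=\widehat\psi_j(Z_{i-1})$ with $Z_{i-1}\in J$. Now apply Lemma 5.4(i).

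(ii) Define an increasing homeomorphism $H_t$ by $H_t=\widehat\psi_w\circ\psi_w^{-1}$ on $I_w$, for $|w|=t$. Then $H_{t+1}\circ\psi_j=\widehat\psi_j\circ H_t$, and $H_{t+1}\circ\psi_w=\widehat\psi_w\circ H_1$ for $|w|=t$. Hence

$$\|H_{t+1}-H_t\|_\infty\le\theta^t\|H_1-\mathrm{id}\|_\infty\le C\theta^t\varepsilon^m .$$

The limit $H$ satisfies (3.3), and $\|H-H_t\|_\infty\le C\theta^t\varepsilon^m$.

(iii) Let $t$ be the largest integer with $\lambda^{-t}\le\kappa^{1/4}$. Then $2^t\le\kappa^{1/4}$ and $\theta^t\le C\kappa^{-b}$. Cut $[0,1]$ into cells of equal length $\delta\in[\varepsilon\kappa^{-1/2},2\varepsilon\kappa^{-1/2}]$. Since $\delta\ge\sqrt k/n\ge(\ln n)^3/n$, each cell contains at least $cn\delta$ of the $Z_i$.

Call an index $i$ *usable* if $i\ge t$ and $i-t,i\notin S$. Let $B$ be the union of the cells of the following two kinds.

- Cells within distance $\|H_t-\mathrm{id}\|_\infty$ of an endpoint of some $I_w$ with $|w|=t$. Their total length is at most $C2^t(\delta+\varepsilon^m)\le C\varepsilon$.
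- Cells containing fewer than $m$ points with a usable index. At most $4k+t$ indices are not usable, so the total length of these cells is at most $\delta(4k+t)/(cn\delta-m)\le C\varepsilon$.

Any other cell $Q$ lies in the interior of both $I_w$ and $\widehat I_w=H_t(I_w)$, for one word $w$ of length $t$. If $i$ is usable and $Z_i\in Q$, it follows that $\psi_w(Z_{i-t})=Z_i=\widehat\psi_w(Z_{i-t})$. Thus $\widehat\psi_w-\psi_w$ has $m$ distinct zeros in $\psi_w^{-1}(Q)$, an interval of length at most $\lambda^{-t}\delta$. Lemmas 5.1(i) and 5.4(i) give

$$|H_t-\mathrm{id}|\le C(\lambda^{-t}\delta)^m\le C\varepsilon^m\kappa^{-m/4}\quad\text{on }Q .$$

Adding the bound for $H-H_t$ proves (iii). □

Next we use the dynamics to approximate $H$ by smooth functions inside $B$ as well. Let $R$ be the largest integer with $\lambda^{-R}\le\kappa^{b/2}$, so that $R\asymp\ln\kappa$, and put $h=\varepsilon/R$. Let $\ell_0$ and $\ell_1$ be the integer powers of 2 with

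$$\varepsilon\kappa^{-b/(2m)}\le\ell_0<2\varepsilon\kappa^{-b/(2m)},\qquad\varepsilon\le\ell_1<2\varepsilon .$$

For large $\kappa$,

$$\lambda^{-R}\varepsilon^m\kappa^{-b}\le\ell_0^m,\qquad\varepsilon^m\le\ell_0^{m-1},\qquad\ell_0\ln(1/\varepsilon)\le h .\tag{3.4}$$

The last inequality follows from $\ell_0/h\le\kappa^{-b/(4m)}$ and $\ln(1/\varepsilon)\le\kappa^{b/(4m)}$. The latter is clear if $\kappa=1/\varepsilon$, and follows from $k\ge(\ln n)^A$ if $\kappa=k$.

Put $\nu=\lambda/12$. By Lemma 5.1(i), we can fix a constant $\nu'>0$ with $\nu'\max\psi_w'\le\nu\min\psi_w'$ for all $w$. Call an interval $J\subset[0,1]$ *blocked* if

$$|B\cap\psi_w(J)|>\nu'|\psi_w(J)|\quad\text{for every word with }|w|<R .$$

A *chart* on $J$ is a function $\phi$ on $[0,1]$ with $\|\phi\|_m\le\Lambda$ such that $|H-\phi|\le\Lambda|J|^m$ on $J$ outside a set of measure at most $\nu|J|$. The constant $\Lambda$ is fixed by the next lemma.

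**Lemma 3.3.** *If $\Lambda=\Lambda(m,\theta,L)$ is large enough, every unblocked interval of length at least $\ell_0$ has a chart. The identity is a chart on every interval of length at least $\varepsilon$.*

*Proof.* The second claim follows from (3.3). For the first, choose $w$ with $|w|<R$ and $|B\cap\psi_w(J)|\le\nu'|\psi_w(J)|$. Then $|J\cap\psi_w^{-1}(B)|\le\nu|J|$.

By (3.3), the endpoints of $I_w$ and $\widehat I_w$ differ by at most $C\varepsilon^m\le\lambda^R/4$, so $|\widehat I_w|\asymp|I_w|$. Let $\Theta$ be the inverse of $(\widehat\psi_w-\widehat\psi_w(0))/|\widehat I_w|$, extended to $\mathbb R$, and set

$$\phi(x)=\Theta\left(\frac{\psi_w(x)-\widehat\psi_w(0)}{|\widehat I_w|}\right).$$

Lemma 5.1(i) gives $\|\Theta\|_m\le C$ and $\|\phi\|_m\le C$. By (3.3), the same formula with $H(\psi_w(x))$ in place of $\psi_w(x)$ gives $H(x)$. Therefore, if $\psi_w(x)\notin B$,

$$|H(x)-\phi(x)|\le C\lambda^{-R}\varepsilon^m\kappa^{-b}\le C\ell_0^m .\qquad\square$$

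Let $\ell$ range over the powers of 2 in $[\ell_0,\ell_1]$. Let $J_\ell(x)$ be the union of the dyadic cell of length $\ell$ containing $x$ and its one or two neighbours. Put

$$\Omega_\ell=\{x:\ J_\ell(x)\text{ is blocked}\}.$$

Define $\rho(x)=2\ell$ for the largest $\ell<\ell_1$ with $x\in\Omega_\ell$, and $\rho(x)=\ell_0$ if there is no such $\ell$. Then $J_\ell(x)$ has a chart whenever $\rho(x)\le\ell\le\ell_1$. The logarithmic gain comes from the following bound on $\rho$.

**Lemma 3.4.** *Let $M=\lceil C_2\ln(1/\varepsilon)\rceil$, where $C_2=C_2(m,\theta,L)$ is any positive constant. Then*

$$\sum_{t=0}^M\mathcal L^t(\rho^{m-1})\le Ch^{m-1}\quad\text{on }[0,1].$$

*In particular, $\rho\le Ch$.*

*Proof.* Suppose that $\Omega_\ell$ consists of $q\ge1$ cells, and consider the intervals $\psi_w(J_\ell(x))$ with $x\in\Omega_\ell$ and $|w|<R$. The set $B$ fills a proportion at least $\nu'$ of each of them. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence their union has measure at most $2|B|/\nu'\le C\varepsilon$.

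Since $\varepsilon$ is small, Lemma 5.2(ii) gives $Rq\ell/\ln(2q)\le C\varepsilon$, that is,

$$q\ell\le Ch\ln(2q).$$

As $q\ge c\ln^3(2q)$, this implies $\ln(2q)\le C(h/\ell)^{1/2}$. In particular, $\Omega_\ell$ is empty unless $\ell\le Ch$. Since $Mh\le C$, Lemma 5.2(i) yields

$$\sum_{t=0}^MP^t(x,\Omega_\ell)\le C\big(\ln(2q)+Mq\ell\big)\le C(h/\ell)^{1/2}.$$

We have $\mathcal L^t1_G(x)\le CP^t(x,G)$ for every Borel set $G$, and

$$\rho^{m-1}\le\ell_0^{m-1}+\sum_\ell(2\ell)^{m-1}1_{\Omega_\ell}.$$

The sum in the statement is therefore at most

$$CM\ell_0^{m-1}+C\sum_{\ell\le Ch}\ell^{m-1}(h/\ell)^{1/2}\le Ch^{m-1},$$

by (3.4) and $m\ge2$. □

**Lemma 3.5.** *We have $\|\widehat p_j-p_j\|_\infty\le Ch^{m-1}$ and $\|\widehat f-f\|_\infty\le C\varepsilon^{m-1}$.*

*Proof.* The map $H$ need not be differentiable, so we build a substitute $u$ for $H'$. We then show that $u\widehat f$ is almost fixed by $\mathcal L$.

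• *Construction of $u$.* For $\ell<\ell_1$, fix a chart $\phi_{\ell,x}$ on each unblocked $J_\ell(x)$, depending on $x$ only through its cell. Take $\phi_{\ell_1,x}=\mathrm{id}$, and set

$$u(x)=\phi'_{\rho(x),x}(x).$$

Let $\rho(x)\le\ell<\ell_1$, and let $J\subset[0,1]$ be an interval of length $\ell$ containing $x$. It lies in both $J_\ell(x)$ and $J_{2\ell}(x)$. Thus $|\phi_{\ell,x}-\phi_{2\ell,x}|\le C\ell^m$ on $J$ outside a set of measure at most $9\nu\ell\le\ell/2$. By Lemma 5.4(ii), the derivatives of the two charts at $x$ differ by at most $C\ell^{m-1}$. Summing over scales gives

$$|u(x)-\phi'_{\ell,x}(x)|\le C\ell^{m-1}\quad\text{for }\rho(x)\le\ell\le\ell_1.\tag{3.5}$$

In particular, $\|u-1\|_\infty\le C\varepsilon^{m-1}$.

• *An approximate chain rule.* Fix $x$ and $j$. Put $y=\psi_j(x)$, $\ell=\max(\rho(x),\rho(y))$, $\phi=\phi_{\ell,x}$ and $\widetilde\phi=\phi_{\ell,y}$. Let $J\subset[0,1]$ be an interval of length $\ell$ containing $x$. Then $J\subset J_\ell(x)$ and $\psi_j(J)\subset J_\ell(y)$. By (3.3),

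$$|\widetilde\phi\circ\psi_j-\widehat\psi_j\circ\phi|\le C\ell^m,\qquad|\phi-\mathrm{id}|\le C\varepsilon^m$$

on $J$ outside a set of measure at most $3\nu\ell(1+1/\lambda)\le\ell/2$. Lemma 5.4(ii) gives

$$|\widetilde\phi'(y)\psi_j'(x)-\widehat\psi_j'(\phi(x))\phi'(x)|\le C\ell^{m-1},\qquad|\phi(x)-x|\le C\varepsilon^m .$$

By (3.4), $\varepsilon^m\le\ell^{m-1}$. Together with (3.5), this yields

$$|u(y)\psi_j'(x)-\widehat\psi_j'(x)u(x)|\le C\ell^{m-1}.$$

Multiply by $\widehat f(y)=\widehat f(\widehat\psi_j(x))+O(\varepsilon^m)$, and use (2.2) for $\widehat\psi$. With $v=u\widehat f$, we obtain

$$|v(\psi_j(x))\psi_j'(x)-\widehat p_j(x)v(x)|\le C\big(\rho(x)^{m-1}+\rho(\psi_j(x))^{m-1}\big).\tag{3.6}$$

• *Identification of $v$.* Since $\widehat p_0+\widehat p_1=1$, summing (3.6) over $j$ gives

$$|\mathcal Lv-v|\le C\big(\rho^{m-1}+\mathcal L(\rho^{m-1})\big).$$

Telescoping and using Lemma 3.4, we get $\|\mathcal L^Mv-v\|_\infty\le Ch^{m-1}$.

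The function $v$ is bounded, and it is $C$-Lipschitz on each dyadic cell of length $\ell_0$. Its variation is thus at most $C/\ell_0\le C\varepsilon^{-2}$. For $C_2$ large, Lemma 5.1(ii) gives $\|\mathcal L^Mv-\sigma f\|_\infty\le C\varepsilon^m$, where $\sigma=\int v=1+O(\varepsilon^{m-1})$. Hence

$$\|v-\sigma f\|_\infty\le Ch^{m-1}.\tag{3.7}$$

Inserting (3.7) into (3.6) and using $\rho\le Ch$, we find $\sigma f\,|p_j-\widehat p_j|\le Ch^{m-1}$. This is the first claim. The second follows from (3.7) and $\widehat f=v/u$. □

### 3.2. Pointwise lower bounds

The rates above cannot be improved under $(H_3')$, even at a single point and with upward outliers only.

**Theorem 3.6.** *Fix $x_0\in(0,1)$. There are $c>0$ and $n_0$, depending on $(m,\theta,L,x_0)$, such that the following holds for $n\ge n_0$ and $\ln n\le k\le n$.*

*(i) For every estimator $T=T(W)$, there are $\psi\in\Psi$ and an upward $k$-contamination with*

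$$P\left(|T-r(x_0)|\ge c\Big(\frac{k}{n\ln k}\Big)^{m-1}\right)\ge\frac14 .$$

*The same holds with $p_0(x_0)$ in place of $r(x_0)$.*

*(ii) For the targets $f(x_0)$, $\psi_0'(x_0)$ and $\psi_1'(x_0)$, the same statement holds with the error $c(k/n)^{m-1}$.*

*Proof.* We use the two-prior method. Suppose that random pairs $\psi,\widetilde\psi\in\Psi$ and paths $Z,\widetilde Z$ are defined on one probability space, with the following properties.

- Given its own pair, each path is the corresponding deformed Bernoulli shift.
- With probability at least $1/2$, the paths differ at no more than $k$ of the times $0,\dots,n$.
- The two values of the target always differ by at least $2\tau$.

When the paths differ at no more than $k$ times, replace the differing values by 2 in both. Otherwise leave them unchanged. The two contaminated samples coincide with probability at least $1/2$. Under one of the two priors, $T$ therefore errs by at least $\tau$ with probability at least $1/4$. Conditioning on the pair gives a member of $\Psi$, and an upward $k$-contamination, with the same property.

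Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. For a small $h>0$, chosen anew below, put

$$I=[x_0-h,x_0+h],\qquad\zeta(x)=ah^{m-1}(x-x_0)\,\chi\big(2(x-x_0)/h\big),$$

where $a>0$ is a small constant. Then $\zeta$ vanishes outside $I$, and

$$\|\zeta\|_m\le Ca,\qquad|\zeta|\le h^m,\qquad|\zeta'|\le h^{m-1},\qquad\zeta(x_0)=0,\qquad\zeta'(x_0)=ah^{m-1}.$$

• *Proof of (ii).* Take $h=c_1k/n$ and $\phi=\mathrm{id}+\zeta$. For $c_1$ small, $\phi$ fixes $0$, $1/2$ and $1$, and $I$ contains neither $x_0/2$ nor $(1+x_0)/2$. Let $\psi$ and $Z$ be given by (1.2), and put

$$\widetilde\psi_j=\phi\circ\psi_j\circ\phi^{-1},\qquad\widetilde Z_i=\phi(Z_i).$$

For small $a$ we have $\widetilde\psi\in\Psi$, and

$$\widetilde f(x_0)=2\widetilde\psi_j'(x_0)=(1+ah^{m-1})^{-1},\qquad f(x_0)=2\psi_j'(x_0)=1 .$$

The expected number of differences is at most $2h(n+1)\le k/2$. Markov's inequality completes this case.

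• *Proof of (i).* For $g$ vanishing at 0 and 1, with $\|g\|_m$ small, the pair

$$\psi^g_0(x)=\frac x2+g(x),\qquad\psi^g_1(x)=\frac{1+x}2-g(x)$$

belongs to $\Psi$. Its density is $f=1$, and $p_0=1/2+g'$. Take

$$h=\frac{c_1k}{n\ln k},\qquad N=nk^3,\qquad\ell=\frac1N,\qquad g_\xi(x)=a\ell^m\sum_{s=2}^{N-2}\xi_s\,\chi(Nx-s).$$

For $|\xi_s|\le1$ and small $a$, we have $\|g_\xi\|_m\le Ca$, $|g_\xi|\le\ell^m$ and $|g_\xi'|\le\ell^{m-1}$. The two priors are

$$\psi=\psi^{g_\xi},\qquad\widetilde\psi=\psi^{g_{\widetilde\xi}+\zeta},\tag{3.8}$$

where each of the vectors $\xi,\widetilde\xi$ has independent coordinates, uniform on $[-1,1]$.

At $x_0$, both pairs lie within $\ell^m$ of $(x_0/2,(1+x_0)/2)$, while

$$\widetilde p_0(x_0)-p_0(x_0)=ah^{m-1}+O(\ell^{m-1}).$$

Since $\ell/h\to0$ and $\partial F/\partial p<0$, the two values of $r(x_0)$ differ by at least $ch^{m-1}$. Lemma 3.7 supplies the required coupling. □

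The small random term $g_\xi$ allows two paths that have come very close to merge exactly.

**Lemma 3.7.** *For $c_1$ small and $n$ large, the two models (3.8) can be coupled so that, with probability at least $1/2$, their paths differ at no more than $k$ of the times $0,\dots,n$.*

*Proof.* Call an integer $s$ *active* at $x$ if $|Nx-s|<2$. Put $d_i=|Z_i-\widetilde Z_i|$ and $d_*=a\ell^mk^{-2}$.

• *The coupling.* Start from a common uniform point $Z_0=\widetilde Z_0$. At step $i$, draw $U_i$ uniform on $[0,1]$. Draw also the coefficients active at $Z_i$ or $\widetilde Z_i$ that have not yet been drawn. Each chain takes branch 0 exactly when $U_i$ is at most its own value of $p_0$. New coefficients are drawn with $\widetilde\xi_s=\xi_s$, with the following exception.

Call $i$ a *merging time* if $\widetilde Z_i\notin I$ and $0<d_i\le d_*$. Let $s=s_i$ be an integer nearest to $NZ_i$, and suppose that $2\le s\le N-2$ and that $\xi_s$ has not been drawn. The function $\chi(N\cdot-s)$ equals 1 near both current points. Hence $(\xi_s,\widetilde\xi_s)$ does not affect the choice of branches, and we draw it last. If the branches agree, then $d_{i+1}=0$ exactly when $\widetilde\xi_s-\xi_s=\Delta_i$, where $\Delta_i$ is determined by the earlier draws. In that case draw $\xi_s$ uniformly, and let $\widetilde\xi_s$ be $\xi_s+\Delta_i$ reduced modulo 2 into $[-1,1)$.

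After step $n-1$, draw all remaining coefficients with $\widetilde\xi_s=\xi_s$.

The variables $Z_0,(U_i),(\xi_s)$ are drawn one at a time, in an order determined by the past, and each is conditionally uniform. They are therefore independent and uniform. The same holds with $\widetilde\xi$ in place of $\xi$. Thus both models have the required laws.

• *Exceptional events.* Put

$$V_1=\{i<n:\widetilde Z_i\in I\},\qquad V_2=\{i\in V_1:|U_i-1/2|\le2h^{m-1}\}.$$

Let $R_1,R_2$ be the least positive integers with

$$h^m\theta^{R_1-1}\le\lambda d_*/2,\qquad\theta^{R_2-1}\le\lambda d_*/2 .$$

Since $h/\ell\le k^4$ and $k\le n$, we have $R_1\le C\ln k$ and $R_2\le C\ln n$. Consider the following events.

- $E_1$: $R_1\#V_1+R_2\#V_2>k$.
- $E_2$: some $U_i$ is within $\ell$ of $1/2$, or some $Z_i$ is within $2\ell$ of $\{0,1\}$.
- $E_3$: at one of the first $k$ merging times, the exceptional rule is applied with $|\Delta_i|\le k^{-2}$, and the reduction modulo 2 changes the value.
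- $E_4$: one of the chains, at most $k$ steps after one of its visits to $I$, is within $3\ell$ of its own position at another time in $\{0,\dots,n\}$.

Since $h\ln n\le1$,

$$E(R_1\#V_1+R_2\#V_2)\le Cnh(\ln k+h^{m-1}\ln n)\le Cc_1k .$$

So $P(E_1)\le1/4$ for $c_1$ small. Also $P(E_2)\le Cn\ell$ and $P(E_3)\le1/k$.

To bound $P(E_4)$, consider either chain, say $Z$, and condition on its own coefficients. The set $G=\bigcup_{|w|\le k}\psi_w(I)$ is a union of fewer than $2^{k+1}$ intervals. Since $\sum_{|w|=t}\psi_w'=1$, we have $|G|\le2h(k+1)$. For $t\ge1$,

$$P(|Z_{i+t}-Z_i|\le3\ell)=\sum_{|w|=t}\int_0^11_{\{|\psi_w(x)-x|\le3\ell\}}\,\psi_w'(x)\,dx\le C\ell ,$$

because $x-\psi_w(x)$ has slope at least $\lambda$ and $\psi_w'\le C|I_w|$.

As $\ln(1/\ell)\le4\ln n\le4k$, there is $t_0\le Ck$ with $2^{k+1}\theta^{t_0}\le\ell^2\le h\ell$. For $t>t_0$, Lemma 5.1(iii) gives

$$P(Z_i\in G,\ |Z_{i+t}-Z_i|\le3\ell)\le C|G|\ell\le Ckh\ell,$$

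$$P(Z_{i+t}\in G,\ |Z_{i+t}-Z_i|\le3\ell)\le C\int_0^1\big(|G\cap[x-3\ell,x+3\ell]|+h\ell\big)\,dx\le Ckh\ell .$$

Summing over pairs of times and using $nh\le k$, we obtain

$$P(E_4)\le Cnk\ell+Cn^2kh\ell\le C/k .$$

For large $n$, with probability at least $1/2$, none of the four events occurs. We assume this from now on.

• *Counting the differences.* Because $E_2$ fails, the chains can choose different branches only at times in $V_2$. Call step $i$ *regular* in either of the following cases: $i$ is a merging time and $d_{i+1}=0$; or $i$ is not a merging time and $\widetilde\xi_s=\xi_s$ for all coefficients active at $\widetilde Z_i$. At a regular step,

$$d_{i+1}\le\theta d_i+h^m1_{\{i\in V_1\}}+1_{\{i\in V_2\}},\tag{3.9}$$

and moreover $d_{i+1}=0$ whenever $i\notin V_1$ and $d_i\le d_*$.

Suppose that steps $0,\dots,i-1$ are regular, and let $1\le i'\le i$. If $[i'-R_1,i'-1]$ misses $V_1$ and $[i'-R_2,i'-1]$ misses $V_2$, then iterating (3.9) gives $d_{i'-1}\le d_*$, and so $d_{i'}=0$. Because $E_1$ fails, it follows that

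$$\#\{i'\le i:\ d_{i'}>0\}\le R_1\#V_1+R_2\#V_2\le k .\tag{3.10}$$

Every merging time $i'\le i$ is thus among the first $k$. It also comes at most $k$ steps after the last time at which the chains coincided, and at that time both were in $I$. Because $E_4$ fails, $s_{i'}$ is active for neither chain at any time other than $i'$.

Among the coefficients drawn so far, only those with such an index $s_{i'}$ can be unequal. Hence step $i$ is regular if $i$ is not a merging time.

If $i$ is a merging time, then $2\le s_i\le N-2$, its coefficient has not been drawn, the branches agree, and all other active coefficients agree. With $j$ the common branch,

$$a\ell^m|\Delta_i|=|\psi_j(Z_i)-\psi_j(\widetilde Z_i)|\le d_* .$$

So $|\Delta_i|\le k^{-2}$, and $d_{i+1}=0$ because $E_3$ fails. By induction all steps are regular, and (3.10) holds with $i=n$. □

## 4. The forecasting experiment

In the experiment of [3], the contaminated series supplies both the covariates and the responses of the kernel estimator

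$$\widehat r_K(x)=\frac{\sum_{i<n}K_iW_{i+1}^{-1}}{\sum_{i<n}K_iW_{i+1}^{-2}},\qquad K_i=K\Big(\frac{x-W_i}{h_n}\Big).$$

An inflated response receives little weight. An inflated covariate, however, can carry a very small response into the window, so $\widehat r_K$ cannot replace $\widehat r$ in Theorem 3.1.

**Proposition 4.1.** *Assume $(H_1)$, fix $x\in(0,1)$, and let $K\ge0$ be bounded with $K(0)>0$. There are upward 1-contaminations for which $\widehat r_K(x)\to0$ almost completely, whatever the bandwidths, although $r(x)>0$.*

*Proof.* Let $Z_{i_0+1}$ be the smallest of $Z_1,\dots,Z_n$. On the event of Lemma 5.3 and for large $n$, it is at most $(\ln n)^3/n$, and $Z_{i_0}\le Z_{i_0+1}/\lambda<x$. Replace $Z_{i_0}$ by $\max(Z_{i_0},x)$. On this event, the Cauchy–Schwarz inequality gives

$$\widehat r_K(x)\le\left(\frac{\sum K_i}{\sum K_iW_{i+1}^{-2}}\right)^{1/2}\le\left(\frac{n\|K\|_\infty}{K(0)}\right)^{1/2}\frac{(\ln n)^3}{n}.\qquad\square$$

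**Comments.**

- For $(\ln n)^A\le k\le n^{1-1/(2m-1)}$, the rate (1.3) is faster than $n^{-(m-1)/(2m-1)}$, the usual kernel rate for smoothness $m-1$ with no outliers.
- In Theorem 3.6 every outlier equals 2 and can be recognized. Under $(H_3')$, knowing the positions of the outliers therefore does not improve the rates.
- For $k=n^{1-o(1)}$, the bounds for $r$ contain $\ln(n/k)$ and $\ln k$ respectively, and they do not match. We do not determine the exact rate in that range, nor for $k<(\ln n)^A$.
- The estimator uses $(m,\theta,L)$ and relies on the uncontaminated values being exact. We make no claim about the cost of computing (2.4).

## 5. Appendix

The first lemma is classical. We include a proof to obtain constants that are uniform over $\Psi$. Part (ii) uses the standard coupling argument, as in [8].

**Lemma 5.1.** *Let $\psi\in\Psi$.*

*(i) For every word $w$, we have $c|I_w|\le\psi_w'\le C|I_w|$ and $\|(\psi_w-\psi_w(0))/|I_w|\|_m\le C$.*

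*(ii) There is a unique probability density $f$ with $\mathcal Lf=f$. It satisfies $c\le f\le C$ and $\mathrm{Lip}(f)\le C$. For $v$ of finite total variation $\mathrm V(v)$,*

$$\Big\|\mathcal L^tv-f\int v\Big\|_\infty\le Ce^{-ct}\big(\|v\|_\infty+\mathrm V(v)\big).$$

*(iii) If $G\subset[0,1]$ is a union of $q$ intervals, then*

$$c(|G|-2q\theta^t)\le P^t(x,G)\le C(|G|+2q\theta^t).$$

*Proof.* (i) The identity

$$\ln\psi_w'=\sum_{s=1}^{|w|}(\ln\psi_{w_s}')\circ\psi_{w_1\dots w_{s-1}}$$

gives $\mathrm{Lip}(\ln\psi_w')\le L/\lambda^2$, and hence the first claim. Let $q<m$, and suppose that $|\psi_w^{(i)}|\le C\psi_w'\le C\theta^{|w|}$ for all $w$ and $1\le i\le q$. The identity then bounds the derivatives of $\ln\psi_w'$ of orders $1,\dots,q$ uniformly in $w$. Thus $|\psi_w^{(q+1)}|\le C\psi_w'$ almost everywhere. Induction on $q$ gives the second claim.

(ii) Put $D=(L+1)/\lambda^2$ and $\alpha=e^{-D}/D$. Let $\mathcal D$ be the set of probability densities with $\mathrm{Lip}(\ln v)\le D$. For $v\in\mathcal D$,

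$$\mathrm{Lip}(\ln\mathcal Lv)\le\theta D+L/\lambda\le D-1,\qquad\mathcal Lv\ge e^{-D},$$

so $(\mathcal Lv-\alpha)/(1-\alpha)\in\mathcal D$. By iteration,

$$\|\mathcal L^tv_1-\mathcal L^tv_2\|_\infty\le e^D(1-\alpha)^t\quad\text{for }v_1,v_2\in\mathcal D.$$

All these sequences therefore converge at this rate to one fixed point $f\in\mathcal D$.

For general $v$, the function $\mathcal L^sv$ differs by at most $\theta^s\mathrm V(v)$ from

$$\sum_{|w|=s}\Big(\int_{I_w}v\Big)\frac{\psi_w'}{|I_w|},$$

and each $\psi_w'/|I_w|$ belongs to $\mathcal D$. Take $s=\lfloor t/2\rfloor$, apply $\mathcal L^{t-s}$, and use $\mathcal L^{t-s}1\le C$. Uniqueness follows because $\mathcal L$ does not increase the $L^1$ norm and functions of bounded variation are dense in $L^1$.

(iii) Starting from $x$, the word $w$ has probability $f(\psi_w(x))\psi_w'(x)/f(x)\asymp|I_w|$. Among the $I_w$ with $|w|=t$, those contained in $G$ have total length at least $|G|-2q\theta^t$. Those meeting $G$ have total length at most $|G|+2q\theta^t$. □

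**Lemma 5.2.** *Let $G\subset[0,1]$ be a union of $q\ge1$ intervals, and let $R\ge1$ be an integer. Then*

*(i) $\displaystyle\sup_x\sum_{t=0}^{R-1}P^t(x,G)\le C\big(\ln(2q)+R|G|\big)$;*

*(ii) $\displaystyle\Big|\bigcup_{|w|<R}\psi_w(G)\Big|\ge c\min\Big(1,\frac{R|G|}{\ln(2q)}\Big)$.*

*Proof.* For (i), bound the first $\lceil\ln(2q)/\ln(1/\theta)\rceil$ terms by 1, and the others by Lemma 5.1(iii).

For (ii), let $\Sigma=\sum_{t=0}^{R-1}1_G(Z_t)$. The Markov property at the first visit to $G$ gives

$$cR|G|\le E(\Sigma)\le C\,P(\Sigma>0)\big(\ln(2q)+R|G|\big).$$

On $\{\Sigma>0\}$, the point $Z_{R-1}$ lies in the union in (ii). Its density is at most $C$, and the claim follows. □

**Lemma 5.3.** *Under $(H_1)$, for $n\ge n_0(m,\theta,L)$, the following holds with probability at least $1-n^{-2}$. The points $Z_0,\dots,Z_n$ are distinct, and every interval $J\subset[0,1]$ with $|J|\ge(\ln n)^3/n$ contains at least $cn|J|$ of them in its interior.*

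*Proof.* A repeated value must be the fixed point of some $\psi_w$ with $|w|\ge1$. There are countably many such points, so the values are almost surely distinct.

Cut $[0,1]$ into equal cells of length $\delta$ between $(\ln n)^3/(5n)$ and $(\ln n)^3/(4n)$. By Lemma 5.1(iii), there is $s\le C\ln n$ such that $P^s(x,Q)\ge c\delta$ for every $x$ and every open cell $Q$.

Along each residue class modulo $s$, the number of visits to $Q$ dominates a binomial variable with parameters $\lfloor n/s\rfloor-1$ and $c\delta$. By Chernoff's inequality, this variable falls below half its mean with probability at most $e^{-c(\ln n)^2}$. A union bound over cells and classes gives at least $cn\delta$ visits to every open cell, with the stated probability. Finally, $J$ contains at least $|J|/(2\delta)$ cells. □

**Lemma 5.4.** *Let $g$ be defined on a bounded interval $J$, with $\|g\|_m<\infty$.*

*(i) If $g$ has $m$ distinct zeros, then $\|g\|_\infty+|J|\,\|g'\|_\infty\le2\|g\|_m|J|^m$.*

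*(ii) If $|g|\le\tau$ on a subset of measure at least $|J|/2$, then*

$$\|g\|_\infty+|J|\,\|g'\|_\infty\le C\big(\tau+\|g\|_m|J|^m\big).$$

*Proof.* (i) By Rolle's theorem, each of $g,g',\dots,g^{(m-1)}$ has a zero in $J$. Integrate successively from these zeros.

(ii) Let $\pi$ be a Taylor polynomial of $g$ of degree $m-1$ at a point of $J$. Then

$$\|g-\pi\|_\infty+|J|\,\|g'-\pi'\|_\infty\le2\|g\|_m|J|^m.$$

The subset contains $m$ points at mutual distances at least $|J|/(4m)$. Lagrange's formula at these points bounds $\|\pi\|_\infty+|J|\,\|\pi'\|_\infty$ by $C(\tau+\|g\|_m|J|^m)$. □
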